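# Approximating Infinite Horizon Stochastic Dynamic Optimization Problems without Level-Boundedness

Claude

*Autonomous unpublished manuscript*

## Abstract

An insurer who may borrow and invest without limit has a cost that is not level-bounded in the decisions, so the usual guarantees for finite-horizon approximation do not apply. We study discounted convex problems with affine dynamics in which the decisions that escape level-boundedness appear only in linear inequalities and act through finitely many random matrices. We identify a *renewal condition* on these matrices and inequalities. Under this condition, and a stagewise bound on the data that is automatic for finitely many outcomes, the finite-horizon values epi-converge and feasible problems have solutions. Whenever the condition fails, some choice of the remaining data destroys convergence. With finitely many outcomes, the theorem covers all convex piecewise linear-quadratic costs that are bounded below and satisfy renewal, which always holds for additive noise. Without renewal, even polyhedral problems with two outcomes may admit no computable convergent approximation.

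**Keywords:** infinite-horizon, stochastic programming, value iteration, epi-convergence, induced constraints, recession directions

## 1. Introduction

An insurer of catastrophic risks must stay solvent indefinitely, but can only solve problems with finitely many stages. In practice the horizon is cut after $\nu$ periods and the future is replaced by an end term $h$. The resulting value is $W^\nu h$, where $W$ is the dynamic programming operator, and one hopes that it approaches the true value $Q$. Discounting alone does not ensure this, because constraints in the distant future can make a present state infeasible.

Korf [9, Theorems 4.16 and 4.17] treats this situation for convex costs bounded on their domains. Her theorems assert epi-convergence of $W^\nu h$ and, when the control matrices have full row rank, convergence of optimal decisions. The hypothesis is that the iterates are lower semicontinuous (lsc), and uniform level-boundedness of the cost in the decision is given as a sufficient condition. The level-bounded case is correct. It also follows from the compactness theory of Markov decision processes; see Bertsekas and Shreve [2] and Feinberg, Kasyanov and Zadoianchuk [3]. But the insurer's model in [9] is not level-bounded, nor in general are the piecewise linear-quadratic problems for which the weaker hypothesis was intended. We shall see that lower semicontinuity of the iterates is not enough for such problems.

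That value iteration can fail without compactness goes back at least to Bertsekas [1]. The epi-consistency results of Keehan and Royset [7] use compact decision sets. Yu and Bertsekas [14] avoid compactness by starting between $Q$ and a multiple of $Q$, which requires knowing $\operatorname{dom}Q$. For a finite horizon, Pennanen and Perkkiö [11] replace compactness by the assumption that the recession directions form a linear space.

The closest work concerns deterministic linear constraint loops. Zhao, Zhao and Gan [15, Lemma 7] prove that arbitrarily long integer paths from a fixed state yield an infinite path, a result they attribute to Wang and Tan. Their proof classifies the inequalities by whether homogeneous paths of every length can make them slack, and repairs violations by adding shifted homogeneous paths. A related classification occurs in Karimov, Ouaknine and Worrell [6]. We use versions of both devices on a scenario tree and claim no novelty for deterministic feasibility.

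On a tree the outcome is different. An inequality may be slack at a late node only because of a decision taken at the very beginning, and then the repair cannot be postponed. Renewal is the requirement that this happens at only finitely many nodes. We show that it is the exact dividing line: for given matrices and inequalities, convergence holds for all choices of the remaining data in our class if and only if they satisfy renewal. The class contains every level-bounded convex problem with cost bounded below. Neither boundedness of the cost on its domain, nor a rank condition, nor linearity of the recession directions is required.

Section 2 examines the insurer's problem, and Section 3 defines the class of problems and the renewal condition. Section 4 contains the main results, sufficiency (Theorem 4.5) and necessity (Theorem 4.6). Section 5 applies them to piecewise linear-quadratic costs. Section 6 gives counterexamples and the noncomputability result.

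## 2. An insurer's portfolio with unrestricted financing

Consider the model of [9, §2] with finitely many outcomes per period, each of positive probability. The state consists of claim reserves $z$, insured units $r$, stock holdings $s$, a bond holding $\beta$ and a debt $\ell$. Stocks earn random returns $\zeta$, the bond earns $\varrho>0$, and debt accrues at a rate $R\ge\varrho$. Premiums net of claims, which are linear in $r$, are added to the reserves. The decision consists of arbitrary changes in $r,s,\beta,\ell$, the last three being settled through the reserves. The cost is $\max\{a-z,0\}^2$, subject to

$$0\le r\le M,\qquad z,s,\beta,\ell\ge0,\qquad \omega:=z+\mathbf 1\cdot s+\beta-\ell\ge0 .$$

This cost does not involve the decision, so it is not level-bounded in it.

A modification of a strategy can be scaled up without harm if its trajectory, started at the zero state, has $r=0$ and $z,s,\beta,\ell,\omega\ge0$. Suppose that no stock position bought on credit is safe:

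$$\text{for every nonzero } s\ge0,\text{ some outcome has }\ \zeta\cdot s<R\,\mathbf 1\cdot s. \tag{1}$$

If $r=0$ and $\omega=0$ in one period, the next period's wealth is

$$(\zeta-R\mathbf 1)\cdot s-Rz-(R-\varrho)\beta .$$

For this to be nonnegative in every outcome we need $s=0$, $z=0$ and $(R-\varrho)\beta=0$, and then it vanishes. By induction, a modification that obeys these constraints through period $T$ has $z=\omega=0$, $s=0$, $\ell=\beta$ and $(R-\varrho)\beta=0$ before period $T$.

Thus if $R>\varrho$, no constraint can be made slack by modifications of arbitrary length. If $R=\varrho$, exactly two can, namely $\beta\ge0$ and $\ell\ge0$, from period 1 on, by borrowing to buy the bond. In both cases the answer depends on the period and not on the history. This will turn out to be enough for convergence.

## 3. The value function and the renewal condition

Let $\xi,\xi_1,\xi_2,\dots$ be i.i.d. with values in a Borel set $\Xi\subset\mathbb R^d$, and let $\delta\in(0,1)$. A process is *adapted* if its term of index $t\ge0$ is a Borel function of $\xi_1,\dots,\xi_t$. The problem $P(x)$ is

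$$\begin{aligned}&\text{minimize } E\sum_{t=0}^\infty\delta^tc(x_t,u_t)\ \text{ over adapted }(u_t),\\ &\text{subject to } x_0=x,\quad x_{t+1}=A(\xi_{t+1})x_t+B(\xi_{t+1})u_t+b(\xi_{t+1}),\end{aligned}$$

where $A,B,b$ are Borel and integrable, and $c$ is convex, lsc and bounded below, with $+\infty$ allowed. Its infimum is $Q(x)$.

An *end term* is a Borel function $h\le Q$ that is bounded below. In the problem $P_h^\nu(x)$ the terms with $t\ge\nu$ are replaced by $\delta^\nu h(x_\nu)$. Writing $x^+=A(\xi)x+B(\xi)u+b(\xi)$, put

$$Wh(x)=\inf_u\{c(x,u)+\delta Eh(x^+)\},$$
$$g_x^\nu(u)=c(x,u)+\delta EW^\nu h(x^+),\qquad g_x(u)=c(x,u)+\delta EQ(x^+).$$

We use the following standard facts [2, Chapters 7–9]. The functions $Q$ and $W^\nu h$ are universally measurable, $Q=WQ$, and $W^\nu h(x)=\inf P_h^\nu(x)$. The numbers $g_x(u)$ and $g_x^\nu(u)$ are the infima in $P(x)$ and $P_h^{\nu+1}(x)$ with $u_0=u$ fixed. In particular, $W^\nu h\le Q$ and $g_x^\nu\le g_x$.

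Recall that $f^\nu$ *epi-converges* to $f$ if, for each $x$, we have $\liminf f^\nu(x^\nu)\ge f(x)$ for all $x^\nu\to x$ and $\limsup f^\nu(x^\nu)\le f(x)$ for some $x^\nu\to x$.

### 3.1 Priced and free decisions

Split the state as $x=(y,p)$ and the decision as $u=(v,q)$, where any block may be absent. We call $v$ *priced* and $q$ *free*. Let $\iota:\Xi\to I=\{1,\dots,L\}$ be Borel, taking each value with positive probability, and write $i_t=\iota(\xi_t)$. We assume that

$$\begin{aligned}y_{t+1}&=A^0(\xi_{t+1})y_t+B^0(\xi_{t+1})v_t+b^0(\xi_{t+1}),\\ p_{t+1}&=A_{i_{t+1}}p_t+B_{i_{t+1}}q_t+e(\xi_{t+1},y_t,v_t),\end{aligned}\tag{2}$$

with $e(\xi,\cdot,\cdot)$ affine, and that

$$c(x,u)=\begin{cases}c_0(y,v)&\text{if }Gp+Hq\le\gamma(y,v),\\+\infty&\text{otherwise.}\end{cases}\tag{3}$$

The data are subject to two conditions.

**(A1)** The function $c_0$ is proper, lsc, convex, bounded below, and level-bounded in $v$ locally uniformly in $y$. The components of $\gamma$ are finite and concave.

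**(A2)** For all $t$ and $\alpha<\infty$ there is $\rho<\infty$ such that
$$|\gamma(y_t,v_t)|+|e(\xi_{t+1},y_t,v_t)|\le\rho\quad\text{a.s.}$$
for every adapted $v$ and initial $y_0$ with $|y_0|\le\alpha$ and $Ec_0(y_k,v_k)\le\alpha$ for $k\le t$.

Adding a constant to $c$, and the corresponding constant to $h$, we may take $c_0\ge0$. The convex function $|y|+c_0(y,v)$ is then level-bounded, hence level-coercive [12, Corollary 3.27]. So for some $\kappa$,

$$|v|\le\kappa\,(1+|y|+c_0(y,v)).\tag{4}$$

Condition (A2) holds in each of three cases:

1. There is no $p$, no $q$ and no inequality in (3). This is the level-bounded case, with an arbitrary distribution.
2. The set $\Xi$ is finite.
3. The data $A,B,b$ are bounded, and $c_0$ is bounded on its domain.

The first case is vacuous. In the other two, $c_0(y_k,v_k)$ has an almost sure bound, so (4) and (2) bound $y_k$ and $v_k$ by induction.

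### 3.2 Renewal

Renewal involves only the *free system* $\mathcal S=((A_i,B_i)_{i\in I},G,H)$. Histories are words $w$ over $I$, of length $|w|$, and the random history at time $t$ is $w_t=i_1\cdots i_t$.

A *direction* is a family $d=(d_w)$ of free decisions, one for each word. Its states and its *slacks* are

$$\pi_\emptyset=0,\qquad \pi_{wi}=A_i\pi_w+B_id_w,\qquad \sigma_{wj}(d)=-(G\pi_w+Hd_w)_j .$$

The slack at the pair $(w,j)$ is linear in $d$ and depends only on the values of $d$ at prefixes of $w$, including $w$ itself. The length of the pair is $|w|$. A direction is *$T$-admissible* if its slacks are nonnegative at all pairs of length at most $T$.

**Definition 3.1** (loose and tight pairs). *A pair $(w,j)$ is loose if for every $T$ some $T$-admissible direction has $\sigma_{wj}>0$. Otherwise it is tight.*

A direction *starts at* a word $a$ if it vanishes at all words not beginning with $a$. Its slacks then vanish at those words too. The shift $a*d$ is the direction starting at $a$ with $(a*d)_{aw}=d_w$. Since $\sigma_{aw,j}(a*d)=\sigma_{wj}(d)$,

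$$(w,j)\text{ loose}\quad\Longrightarrow\quad(aw,j)\text{ loose}.\tag{5}$$

**Definition 3.2** (renewal). *The system $\mathcal S$ renews if there is $N\ge0$ such that $(w,j)$ is loose whenever $|w|=N$ and $(aw,j)$ is loose for some $a$.*

In words, slack that can be created at all can be created by starting $N$ periods earlier. By (5), renewal fails exactly when there are infinitely many loose pairs $(iw,j)$, $i\in I$, with $(w,j)$ tight.

**Proposition 3.3** (automatic renewal). *If looseness of $(w,j)$ depends only on $|w|$ and $j$, in particular if $L=1$, then $\mathcal S$ renews.*

**Proof.** By (5), the lengths at which row $j$ is loose form an empty set or a final segment of the integers. Take $N$ at least as large as the first element of each nonempty segment. □

Renewal also allows dependence on the history. Suppose orders $q\ge0$ for a stock $p\ge0$ are delivered in outcome 1 and lost in outcome 2. If the stock perishes after one period, its row is loose at the words ending in 1, and the system renews. If the stock is durable, its row is loose at the words containing 1, and the system does not renew.

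## 4. Approximation theorems

We rely on two classical results. *Hoffman's bound* [5] says that for each matrix $M$ there is a constant $\kappa_M$ with
$$\operatorname{dist}(z,\{z':Mz'\le0\})\le\kappa_M|(Mz)_+|\quad\text{for all }z.$$
*Komlós' theorem* [8] says that an $L^1$-bounded sequence has a subsequence whose Cesàro means, and those of all its further subsequences, converge a.s. to one integrable limit.

### 4.1 Bounds that do not depend on the horizon

Let $\Lambda$ be the linear space of directions with zero slack at every tight pair. The first half of the next proof is the usual Mittag-Leffler argument for inverse limits.

**Lemma 4.1** (extension of directions). *There are nondecreasing integers $T(t)\ge t$ with the following property. Any direction whose slacks are nonnegative at the tight pairs of length at most $T(t)$ agrees, on the words of length at most $t$, with an element of $\Lambda$.*

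**Proof.** Let $\Lambda_k$ consist of the directions with zero slack at the tight pairs of length at most $k$. Their restrictions to words of length at most $t$ form finite-dimensional spaces that decrease with $k$. These spaces therefore equal a fixed space $E_t$ for large $k$. Taking $k$ large for both $t$ and $t+1$ shows that restriction maps $E_{t+1}$ onto $E_t$. So each element of $E_t$ extends, one level at a time, to a direction whose restriction to each level $l\ge t$ lies in $E_l$. That direction belongs to $\Lambda$.

Fix $k\ge t$ such that $\Lambda_k$ restricts to $E_t$. There are finitely many tight pairs of length at most $k$, so for some $T\ge k$ every $T$-admissible direction lies in $\Lambda_k$. By summing finitely many directions, we obtain a $T$-admissible $d'$ with positive slack at all loose pairs of length at most $T$.

Now let $d$ have nonnegative slack at the tight pairs of length at most $T$. For large $\lambda$ the direction $d+\lambda d'$ is $T$-admissible. Both it and $d'$ lie in $\Lambda_k$, hence so does $d$. Thus $T$, or any larger integer, serves as $T(t)$. □

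For a word $a$, define the subspace

$$U_a=\{d_a: d\in\Lambda,\ d\text{ starts at }a\}.$$

Given constants $0\le\rho_0\le\rho_1\le\cdots$, we consider adapted processes satisfying

$$p_{t+1}=A_{i_{t+1}}p_t+B_{i_{t+1}}q_t+e_{t+1},\qquad Gp_t+Hq_t\le\gamma_t,\qquad |\gamma_t|+|e_{t+1}|\le\rho_t .\tag{6}$$

We say that (6) *holds through $T$* if it holds a.s. for $t\le T$. It *holds in the tight rows* if row $j$ of the middle inequality is required only when $(w_t,j)$ is tight.

**Lemma 4.2** (estimate from the tight rows). *There are constants $\kappa_t$, depending only on $\mathcal S$ and $t$, such that if (6) holds in the tight rows through $T(t)$, then*

$$\operatorname{dist}(q_t,U_{w_t})\le\kappa_t\,(|p_t|+\rho_{T(t)})\quad\text{a.s.}$$

**Proof.** Put $\rho=\rho_{T(t)}$ and fix a word $a$ of length $t$. Let $\mathcal T$ be the finite tree of words that begin with $a$ and have length at most $T(t)$. Suppose first that we are given vectors $p_w,q_w$, $w\in\mathcal T$, with

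$$|p_{wi}-A_ip_w-B_iq_w|\le\rho\ \ (w,wi\in\mathcal T),\qquad (Gp_w+Hq_w)_j\le\rho\ \ ((w,j)\text{ tight}).\tag{7}$$

Let $d$ equal $q$ on $\mathcal T$ and zero elsewhere. On $\mathcal T$ its states differ from $p_w$ by at most a constant times $|p_a|+\rho$. Its slacks at the tight pairs in $\mathcal T$ are therefore at least minus a constant times $|p_a|+\rho$. Hoffman's bound gives a direction $d'$, supported on $\mathcal T$, with nonnegative slack at those pairs and with

$$|d'_a-q_a|\le\kappa_t(|p_a|+\rho).$$

One constant serves for the finitely many words $a$ of length $t$.

By Lemma 4.1, $d'$ agrees up to length $t$ with some $d''\in\Lambda$. In particular, $d''$ vanishes at the proper prefixes of $a$. Setting $d''$ to zero at the words not beginning with $a$ makes its slacks zero there and leaves the other slacks unchanged. Hence $d'_a\in U_a$, and $\operatorname{dist}(q_a,U_a)\le\kappa_t(|p_a|+\rho)$.

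To pass to adapted processes, we sample a tree. For each nonempty word $z$, let $\eta_z$ have the law of $\xi$ conditioned on $\iota(\xi)$ being the last letter of $z$. Take these variables independent of each other and of $\xi_1,\dots,\xi_t$. For $z=z_1\cdots z_l$, the law of

$$(\xi_1,\dots,\xi_t,\eta_{z_1},\eta_{z_1z_2},\dots,\eta_z)$$

is absolutely continuous with respect to that of $(\xi_1,\dots,\xi_{t+l})$. Define $p_{az}$ and $q_{az}$ by evaluating the Borel functions $p_{t+l}$ and $q_{t+l}$ at this vector. Almost surely on $\{w_t=a\}$, the resulting family satisfies the finitely many relations (7), with $p_a=p_t$ and $q_a=q_t$. The first part of the proof now applies. □

**Proposition 4.3** (bounds on the free decisions). *Suppose $\mathcal S$ renews, and fix $\alpha$ and $(\rho_t)$. There are constants $C_0,C_1,\dots$ such that the following holds for every $\tau$. If $|p_0|\le\alpha$ and (6) holds through $T(\tau)$, then $q$ can be replaced by an adapted $\hat q$ such that (6), with the same $p_0$, $e$ and $\gamma$, holds through $\tau$, and $|\hat q_t|\le C_t$ a.s. for $t\le\tau$.*

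**Proof.** *Step 1: normalization.* For each word $a$, choose a linear map $\ell_a:U_a\to\Lambda$ such that $\ell_a(z)$ starts at $a$ and has value $z$ at $a$. For $t=0,\dots,\tau$ in turn, let $z$ be the orthogonal projection of the current $q_t$ onto $U_{w_t}$. Replace $q_k$ by $q_k-\ell_{w_t}(z)_{w_k}$ for all $k\ge t$, and update the states accordingly.

This operation preserves adaptedness and does not change earlier decisions. Since $\ell_{w_t}(z)\in\Lambda$, it does not change the value of any tight row. At the end, (6) still holds in the tight rows through $T(\tau)$, and $q_t\perp U_{w_t}$ for $t\le\tau$. Lemma 4.2 gives

$$|q_t|\le\kappa_t(|p_t|+\rho_{T(t)}),\qquad t\le\tau .$$

Together with the dynamics, this bounds $|p_t|$ and $|q_t|$ inductively by constants that do not depend on $\tau$. Consequently there are $M_t\ge0$, also independent of $\tau$, such that at time $t\le\tau$ each loose row is violated by at most $M_t$.

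*Step 2: repair.* Let $N$ be as in Definition 3.2. Take a $T(N)$-admissible direction with slack at least 1 at all loose pairs of length at most $N$. Lemma 4.1 gives $d^*\in\Lambda$ with the same slacks up to length $N$. Put

$$D^k=\sum_{|a|=k}a*d^*,\qquad k\ge0 .$$

The direction $D^k$ vanishes at words shorter than $k$, and $\sigma_{aw,j}(D^k)=\sigma_{wj}(d^*)$ when $|a|=k$. It has three properties:

- It belongs to $\Lambda$, by (5).
- Its slacks are nonnegative up to length $k+N$.
- Its slack is at least 1 at every loose pair of length exactly $k+N$, by renewal.

Let $\lambda_0=\max\{M_0,\dots,M_N\}$. For $k\ge1$, use the third property to choose $\lambda_k\ge0$ so that $\sum_{l\le k}\lambda_lD^l$ has slack at least $M_{k+N}$ at all loose pairs of length $k+N$.

The sum $D=\sum_k\lambda_kD^k$ has finitely many nonzero terms at each word, and it lies in $\Lambda$. By the second property, later terms do not reduce the slacks already secured. Thus $D$ has slack at least $M_t$ at each loose pair of length $t$, and $\hat q_t=q_t+D_{w_t}$ satisfies all rows through $\tau$. Since $D$ does not depend on $\tau$, the bounds follow. □

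### 4.2 Approximation theorems I: renewal is sufficient

**Proposition 4.4** (limits of finite-horizon strategies). *Assume (2), (3), (A1), (A2), $c_0\ge0$ and renewal. Let $x^k\to x$, $\nu_k\to\infty$ and $\alpha_k\to\alpha<\infty$. Suppose that adapted strategies $u^k$, started at $x^k$, satisfy*

$$E\sum_{t<\nu_k}\delta^tc(x_t^k,u_t^k)\le\alpha_k .$$

*Then some strategy in $P(x)$ has cost at most $\alpha$. If $v_0^k\to\bar v$, it can be chosen with $v_0=\bar v$.*

**Proof.** For $t<\nu_k$ we have $Ec_0(y_t^k,v_t^k)\le\delta^{-t}\sup_l\alpha_l$, and we may assume this supremum is finite. By (A2), there are nondecreasing constants $\rho_t$, independent of $k$, such that (6) holds through $\nu_k-1$ with

$$\gamma_t=\gamma(y_t^k,v_t^k),\qquad e_{t+1}=e(\xi_{t+1},y_t^k,v_t^k).$$

Discarding finitely many $k$, choose $\tau_k\to\infty$ with $T(\tau_k)<\nu_k$. Replace $q^k$ as in Proposition 4.3, and set $u_t^k=0$ for $t>\tau_k$. The stage costs through time $\tau_k$ are unchanged, and $|q_t^k|\le C_t$.

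For $t\le\tau_k$, inequality (4) and independence give

$$E|v_t^k|\le\kappa\big(1+E|y_t^k|+Ec_0(y_t^k,v_t^k)\big),$$
$$E|y_{t+1}^k|\le E\|A^0\|\,E|y_t^k|+E\|B^0\|\,E|v_t^k|+E|b^0| .$$

Hence $(u_t^k)_k$ is bounded in $L^1$ for each $t$. By Komlós' theorem and a diagonal argument, we may pass to a subsequence whose Cesàro means converge a.s., for every $t$, to an adapted $u_t$. Because the dynamics are affine, the means of the states converge a.s. to the trajectory of $u$ from $x$. If $v_0^k\to\bar v$, then $v_0=\bar v$.

Fix $T$. Omitting the finitely many terms with $\tau_k<T$ does not change these limits. Convexity and lower semicontinuity of $c$, together with Fatou's lemma, then give

$$E\sum_{t\le T}\delta^tc(x_t,u_t)\le\alpha .$$

Let $T\to\infty$. □

**Theorem 4.5** (convergence under renewal). *Assume (2), (3), (A1) and (A2), and suppose that $\mathcal S$ renews. Let $h$ be any end term.*

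(a) *$W^\nu h$ converges to $Q$ both pointwise and epigraphically. The function $Q$ is lsc, and the infimum in $P(x)$ is attained for every $x\in\operatorname{dom}Q$.*

(b) *For every $x$, $g_x^\nu$ converges to $g_x$ both pointwise and epigraphically. If $x\in\operatorname{dom}Q$ and $g_x^\nu(u^\nu)-\inf g_x^\nu\to0$, then every cluster point of $(u^\nu)$ minimizes $g_x$.*

(c) *For such a sequence $u^\nu=(v^\nu,q^\nu)$, the sequence $(v^\nu)$ is bounded. Each of its cluster points is the priced part of a minimizer of $g_x$, even if $(q^\nu)$ diverges.*

**Proof.** Take $c_0\ge0$ and $h\ge-\beta$ with $\beta\ge0$. Then $W^\nu h\ge-\beta$ for all $\nu$.

(a) Let $x^\nu\to x$ and suppose $\alpha=\liminf W^\nu h(x^\nu)<\infty$. Along a subsequence attaining the lower limit, choose strategies within $1/\nu$ of the infimum in $P_h^\nu(x^\nu)$. Their costs without the end term are at most $W^\nu h(x^\nu)+1/\nu+\delta^\nu\beta$, which tends to $\alpha$. Proposition 4.4 gives a strategy in $P(x)$ of cost at most $\alpha$. Therefore

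$$\liminf W^\nu h(x^\nu)\ge Q(x).$$

Since $W^\nu h\le Q$, both modes of convergence follow. Epi-limits are lsc, and the choice $x^\nu=x$ gives attainment.

(b) If $u^\nu\to u$, part (a) and Fatou's lemma give $\liminf g_x^\nu(u^\nu)\ge g_x(u)$. As $g_x^\nu\le g_x$, both modes of convergence follow again. Moreover,
$$\inf g_x^\nu=W^{\nu+1}h(x)\to Q(x)=\inf g_x,$$
which yields the statement on cluster points.

(c) We have $g_x^\nu(u^\nu)\to Q(x)<\infty$, so $c_0(y,v^\nu)$ is eventually bounded above and (4) bounds $v^\nu$. Extend each $u^\nu$ to a strategy in $P_h^{\nu+1}(x)$ of cost at most $g_x^\nu(u^\nu)+1/\nu$. Along a subsequence with $v^\nu\to\bar v$, Proposition 4.4 gives an optimal strategy with $v_0=\bar v$. Its first decision minimizes $g_x$. □

With no free part, this recovers the level-bounded case of [9, Theorems 4.16 and 4.17], without the rank condition and without boundedness of the cost on its domain.

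### 4.3 Approximation theorems II: renewal is necessary

**Theorem 4.6** (failure without renewal). *Suppose $\mathcal S$ does not renew. Let $\Xi=I$ carry any positive probabilities, and let $\delta\in(0,1)$. There is a problem of the form (2), (3) with free system $\mathcal S$, satisfying (A1) and (A2), with $y\in\mathbb R^2$, no priced decision, $c_0=0$ and $e=0$, in which every $W^\nu0$ is lsc and*

$$W^\nu0(0)=0\ \text{ for all }\nu,\qquad Q(0)=+\infty .$$

**Proof.** There are a row $j$ and an infinite set $Z$ of words $w=iw'$ such that $(w,j)$ is loose and $(w',j)$ is tight.

Fix such a word. Choose $T\ge|w'|$ so that every $T$-admissible direction has zero slack at $(w',j)$. If $d$ is $(T+1)$-admissible and $d_\emptyset=0$, then $z\mapsto d_{iz}$ is a $T$-admissible direction, and so $\sigma_{wj}(d)=0$. Apply Hoffman's bound to the polyhedral cone of these directions, restricted to words of length at most $T+1$. It gives $K_w\ge1$ such that

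$$\sigma_{wj}(d)\le K_w|d_\emptyset|\quad\text{for every }(T+1)\text{-admissible }d.\tag{8}$$

Put $\beta_w=|w|K_w$.

We now build these numbers into a stationary problem. Code words injectively by $\#\emptyset=0$ and $\#(wi)=L\,\#w+i$. In outcome $i$, let $y=(y',y'')$ move to

$$(Ly'+i,\ L^2y''+2Li\,y'+i^2).$$

Starting from $0$, we have $y_t=(\#w_t,(\#w_t)^2)$. Set $\gamma_k=0$ for $k\ne j$, and

$$\gamma_j(y)=-\max\Big\{0,\ \sup_{w\in Z}\beta_w\big(1-y''+2(\#w)y'-(\#w)^2\big)\Big\}.$$

On a bounded set only finitely many terms in the supremum are ever positive. Hence $\gamma_j$ is finite and concave, and (A1) holds. Condition (A2) holds because $\Xi$ is finite.

At $y_t$ the inner bracket equals $1-(\#w_t-\#w)^2$. Thus $\gamma_j(y_t)=-\beta_{w_t}$ if $w_t\in Z$, and $\gamma_j(y_t)=0$ otherwise. A strategy from $x=0$ is a direction, and its constraints say that all slacks are nonnegative and that $\sigma_{wj}\ge\beta_w$ for $w\in Z$.

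For any finite horizon these constraints can be met, because the pairs $(w,j)$, $w\in Z$, are loose. For the infinite horizon, (8) would force $|d_\emptyset|\ge|w|$ for every $w\in Z$, which is impossible.

Finally, $W^\nu0$ is the indicator of the set of states for which a finite linear system is solvable. That system has a fixed matrix and a right-hand side continuous in the state. The solvable right-hand sides form a polyhedral cone, so the set is closed. □

Theorems 4.5 and 4.6 show that renewal characterizes the free systems for which convergence holds for all remaining data. An individual problem may converge without it.

## 5. Piecewise linear-quadratic costs

A function is *piecewise linear-quadratic* if its domain is a finite union of polyhedra, on each of which it is a polynomial of degree at most two. Let $c$ be proper, convex, piecewise linear-quadratic and bounded below. This includes the costs in [9, §6] under assumption (4) of that paper.

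The horizon function $c^\infty$ is the support function of $\operatorname{dom}c^*$, which is polyhedral [12, 10.21, 11.5, 11.14]. We can therefore write

$$K:=\{z:c^\infty(z)\le0\}=\{(x,u):Gx+Hu\le0\}.\tag{9}$$

**Lemma 5.1** (separating the free directions). *There is a proper, lsc, convex, level-bounded function $c_0$, bounded below, such that*

$$c(z)=\min\{c_0(v):z-v\in K\}.$$

*If $c$ is bounded on its domain, $c_0$ can be chosen bounded on its domain.*

**Proof.** Take $c\ge0$, and let $P$ be one of the nonempty polyhedral pieces. By the Frank–Wolfe theorem [4], a quadratic function bounded below on a polyhedron attains its minimum there. Let $z^*$ minimize $c$ on $P$. By convexity and optimality, for $z\in P$,

$$c(z)=c(z^*)+a\cdot(z-z^*)+\tfrac12|R(z-z^*)|^2,\qquad a\cdot(z-z^*)\ge0,$$

for some $a$ and $R$. With $Fz=(a\cdot z,Rz)$, it follows that $|F(z-z^*)|_\infty\le1+c(z)$.

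The polyhedron
$$\{(z,\theta):z\in P,\ |F(z-z^*)|_\infty\le\theta\}$$
is generated by finitely many points and rays. A generating ray of the form $(k,0)$ has $Fk=0$. Then $c$ is constant on the half-line $z^*+\mathbb R_+k\subset P$, and so $k\in K$.

Given $z\in P$, represent $(z,1+c(z))$ by the generators and delete the rays of this form. What remains is a point $(v,1+c(z))$ of the polyhedron. The remaining rays have positive last coordinate, so

$$z-v\in K,\qquad c(v)=c(z),\qquad |v|\le\kappa(1+c(z)).$$

One constant $\kappa>0$ serves for all pieces. Set

$$c_0(v)=\max\{c(v),\ |v|/\kappa-1\}.$$

Whenever $z-v\in K$ we have $c(z)\le c(v)\le c_0(v)$, with equality at the point just constructed. If $c\le M$ on its domain, redefine $c_0$ to be $+\infty$ where it exceeds $M$. □

**Theorem 5.2** (convergence for piecewise linear-quadratic costs). *Let $c$ be proper, convex, piecewise linear-quadratic and bounded below. Let $(A(\xi),B(\xi))$ take finitely many values $(A_i,B_i)$, each with positive probability. Assume either that $\Xi$ is finite, or that $b$ is bounded and $c$ is bounded on its domain.*

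*If the system formed by $(A_i,B_i)$ and (9) renews, then conclusions (a) and (b) of Theorem 4.5 hold for every end term. In particular, they hold whenever $A$ and $B$ are nonrandom.*

**Proof.** Take $c\ge0$. Introduce a priced decision $v=(v',v'')$ with the cost $c_0$ of Lemma 5.1. Put $p=x$, $q=u$, $e=b(\xi)$ and $\gamma(v)=Gv'+Hv''$, with no block $y$. The augmented problem satisfies (A1), and it satisfies (A2) by case 2 or 3 of §3.1. By Lemma 5.1 it has the same operator $W$ as the original problem.

Let $\tilde Q$ be its value function. Discarding $v$ does not increase the cost of a strategy, so Theorem 4.5 gives

$$Q\le\tilde Q=\lim W^\nu0\le Q .$$

Thus $\tilde Q=Q$, and (a) carries over. Part (b) follows from (a) as before. The last assertion is Proposition 3.3. □

For the insurer of §2, the cone $K$ is given by $r=0$ and $z,s,\beta,\ell,\omega\ge0$. Under (1), the calculation in §2 shows that looseness depends only on the row and the period. Proposition 3.3 and Theorem 5.2 therefore justify the finite-horizon approximation of that model for all $R\ge\varrho>0$.

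Within the piecewise linear-quadratic class we have proved only that renewal is sufficient, since the function $\gamma_j$ in Theorem 4.6 has infinitely many pieces.

## 6. Limits of finite-horizon approximation

In this section $h=0$ and $c$ is the indicator of a closed convex set, so $c$ is bounded on its domain.

**Example 6.1** (lsc iterates are not enough). Let $x=(x',x'')$, with a scalar decision and the constraint $x'\le x''$. In two equally likely outcomes, the next state is $(2x',x'')$ or $(x'',u)$. All iterates are polyhedral, hence lsc.

From $(0,1)$, the rule $u_t=2^\nu x_t''$ is feasible for $\nu$ periods, so $W^\nu0(0,1)=0$. However, outcome 2 followed by $k$ outcomes 1 leads to $(2^k,u_0)$, so $Q(0,1)=+\infty$. At $x=0\in\operatorname{dom}Q$, the decision $u=1$ minimizes every $g_x^\nu$, while $g_x(1)=+\infty$. Adding two decision variables that enter through the identity matrix and are constrained to vanish gives $B(\xi)$ full row rank.

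Thus Theorems 4.16 and 4.17 of [9] fail under their lower semicontinuity hypothesis alone. The gap is the interchange of a limit and a minimization in Lemma 4.14 of that report.

**Example 6.2** (curved constraints on free decisions). Take the deterministic dynamics $x_{t+1}=u_t'$ and the constraints

$$x\le1,\qquad u'\ge2x,\qquad u'u''\ge1,\qquad u''\ge0 .$$

Every successor state is positive and at least twice its predecessor. Hence $Q\equiv+\infty$, while $W^\nu0$ is the indicator of $(-\infty,2^{1-\nu}]$ for $\nu\ge1$. So the linear inequalities in (3) cannot be replaced by arbitrary convex ones, even without randomness.

**Example 6.3** (unbounded additive noise). Let $\xi$ take the value $n\ge0$ with probability $2^{-n-1}$. With state $(\ell,\mu,\mu',\phi,\psi)$ and decision $(q,z)$, let the next state be

$$(q,\ \xi,\ \xi^2,\ 2\phi+z,\ \psi+\mu'),$$

and require $z\ge0$, $z\ge\mu-\ell$ and $\phi\le\psi$. Start at $0$.

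For horizon $\nu$, take $q_t=2^\nu$ and $z_t=(\mu_t-\ell_t)_+$. Then $z_t\le2^{-\nu}\mu_t'$, so $\phi_t\le\psi_t$ for $t\le\nu$. On the other hand, for any strategy the event $\xi_1>q_0$ has positive probability and forces $z_1>0$. A long enough run of zero outcomes then doubles $\phi$ past the constant $\psi$. Thus $W^\nu0(0)=0$ and $Q(0)=+\infty$. Here $A$ and $B$ are nonrandom, so (A2) cannot be dropped.

One might hope that some other scheme converges for all polyhedral problems. No computable scheme does. We use two facts from logic. There is a uniformly decidable family of trees $\mathcal T_n$ of finite sequences of natural numbers such that
$$\{n:\mathcal T_n\text{ has an infinite branch}\}$$
is $\Sigma^1_1$-complete, and hence not arithmetical [13, Chapter 16]. Also, every computably enumerable set is the projection of the set of natural zeros of an integer polynomial [10].

**Theorem 6.4** (no computable approximation in general). *There is a problem with two equally likely outcomes, rational linear dynamics and a cost that is the indicator of a rational polyhedron, together with a computable sequence of integer states $x(n)$, such that $W^\nu0(x(n))=0$ for all $\nu,n$, and $\{n:Q(x(n))=0\}$ is $\Sigma^1_1$-complete.*

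*Consequently, $Q(x(n))$ is not the limit, or a finitely iterated limit, of any array of rationals computable uniformly in $n$.*

**Proof.** Call $(m_1,\dots,m_k)$, $k\ge1$, *blocked for $n$* if $\mathcal T_n$ contains no sequence of length $k$ bounded by it componentwise. This property is decidable. Use the code $\#$ of §4.3 with $L=2$. There is an integer polynomial $\Pi(n,Y,Z_1,\dots,Z_l)$ that has a zero in natural numbers $Z_1,\dots,Z_l$ exactly when

$$Y=\#(1^{m_0}2\,1^{m_1}2\cdots1^{m_k}2)\quad\text{with }(m_1,\dots,m_k)\text{ blocked for }n .$$

We call the factor $1^{m_i}2$ the $i$th segment of a history.

Introduce a constant register $n$ and registers $Y,F$ and $Y_i,Z_i,S_i$ for $0\le i\le l$, initially zero. With a scalar decision $u$, they are updated simultaneously as follows, unlisted registers being unchanged.

- Outcome 1: $Y\leftarrow2Y+1$, $Z_0\leftarrow Z_0+1$, $F\leftarrow F/2$.
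- Outcome 2: $Y,Y_0\leftarrow2Y+2$, $Z_0\leftarrow0$, $S_0\leftarrow S_0+F$, $F\leftarrow u$, and $(Y_i,Z_i,S_i)\leftarrow(Y_{i-1},Z_{i-1},S_{i-1})$ for $1\le i\le l$.

The constraints are

$$u\ge0,\qquad S_l\ge1-\Pi(n,Y_l,Z_1,\dots,Z_l)^2 .$$

Replace the uncontrolled registers $n,Y,Y_i,Z_i$ by all their monomials of degree at most $2\deg\Pi$. Affine updates act linearly on these monomials, so the dynamics become linear and the constraints polyhedral. Let $x(n)$ be the resulting initial state.

Write $f_i$ for the decision taken just before the outcome that completes segment $i-1$. While exactly the segments $0,\dots,k+l$ are complete, $Y_l$ codes segments $0,\dots,k$, the registers $Z_1,\dots,Z_l$ hold $m_{k+l},\dots,m_{k+1}$, and

$$S_l=\sum_{i=1}^k2^{-m_i}f_i .$$

Since $S_l\ge0$ and $\Pi$ is integer-valued, the second constraint matters only when $\Pi=0$. Every choice of $Z_1,\dots,Z_l$ occurs with positive probability. A nonnegative strategy is therefore feasible exactly when

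$$\sum_{i=1}^k2^{-m_i}f_i\ge1\quad\text{for all }m_0\text{ and all }(m_1,\dots,m_k)\text{ blocked for }n.\tag{10}$$

The constant decision $2^\nu$ is feasible for $\nu$ periods, since $m_1\le\nu$ in any history of that length.

If $\mathcal T_n$ has a branch $(n_i)$, take $u=2^{n_i}$ throughout segment $i-1$. A blocked sequence has $m_i<n_i$ for some $i$, so (10) holds.

Conversely, given a feasible strategy, put $m_0=0$ and choose $m_1,m_2,\dots$ successively with $2^{-m_i}f_i<2^{-i}$. This is possible because $f_i$ is determined before segment $i$. By (10), no $(m_1,\dots,m_k)$ is blocked. The part of $\mathcal T_n$ bounded by $(m_i)$ is thus infinite and finitely branching, and König's lemma gives a branch.

Hence $Q(x(n))=0$ exactly when $\mathcal T_n$ has an infinite branch. The set on which a finitely iterated limit of a computable array vanishes is arithmetical, which proves the last assertion. □
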